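# Auditing the Markov Reward Assumption with Polylogarithmically Many Scored Trajectories

Claude

*Autonomous unpublished manuscript*

## Abstract

Reward learning from scored trajectories assumes that a judge's score is a sum of hidden immediate rewards. We show that this assumption can be checked with exponentially fewer scores than are needed to learn the reward. The result holds for every finite-horizon MDP and every demonstrator, even when the dynamics are unknown and the demonstrator is history-dependent. Our audit cuts and recombines unscored demonstrations, runs in polynomial time, and requests $\epsilon^{-1}\,\mathrm{polylog}(H|S|/\epsilon)$ scores, where $H$ is the horizon and $S$ the state space. It always accepts a judge who sums rewards. With probability at least $2/3$, it rejects a judge whom every reward function mispredicts on an $\epsilon$ fraction of demonstrations. This extends direct sum testing from the uniform distribution on a product set to arbitrary distributions on the paths of an arbitrary layered graph. The audit also tolerates bounded scoring noise, at a cost polynomial in $H$. We prove that such a cost is unavoidable for any audit with these guarantees, and that $\Omega(\log|S|)$ scores are necessary.

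## Introduction

Distance Minimization IRL (DM-IRL) learns a reward function by regression on the scores a judge gives to whole trajectories (El Asri, Laroche, and Pietquin 2013). Burchfiel, Tomasi, and Parr (2016) showed that this removes the need for an optimal demonstrator and for knowledge of the demonstrator's dynamics. Their guarantees rest instead on the judge, whose scores must be sums of immediate rewards up to bounded noise. A judge who values variety, or who reads one action in the light of an earlier one, violates this assumption. No choice of state features repairs the violation.

One would like to discover this before paying for a training set. Fitting a reward and inspecting the residual is too expensive, since any scores on linearly independent trajectories can be fitted perfectly. A cheaper check is a *splice*: take two trajectories that meet in a state, exchange their tails, and verify that their total score is unchanged. But a splice examines one time step, so about $H$ splices are needed to find a violation hidden at an unknown time.

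To do better, one score must examine many time steps at once. The dynamics stand in the way. Two trajectories that separate may never meet again, and a demonstration may be the only route between its endpoints.

We show that these obstacles can always be overcome. For any distribution of demonstrations we construct a test that requests four scores. If every reward function mispredicts an $\epsilon$ fraction of the demonstrations, the test rejects with probability $\epsilon/\mathrm{polylog}(H|S|/\epsilon)$ (Theorem 1). The test can be built from unscored demonstrations alone, which gives a finite-sample guarantee with no assumption on their distribution (Theorem 2). Theorems 3 and 4 give lower bounds on the number of scores and on the effect of noise.

## Related Work

Abel et al. (2021) give tasks that no Markov reward expresses. Shakerinava and Ravanbakhsh (2022) and Bowling et al. (2023) characterize by axioms the preferences that have a Markov reward. Those axioms must hold for all trajectories, so they do not say what a few scores can establish. The same is true of the stability theorems for set functions of Kalton and Roberts (1983) and Feige, Feldman, and Talgam-Cohen (2017). Work on learning from summed trajectory feedback assumes the additive model that we test (Efroni, Merlis, and Mannor 2021; Jia, Rakhlin, and Xie 2025). Kong and Valiant (2018) estimate the fit of a linear model under distributional assumptions, from a number of labels that is sublinear but still polynomial in the dimension.

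The closest work is on linearity testing (Blum, Luby, and Rubinfeld 1993) and direct sum testing (David et al. 2017; Dinur and Golubev 2019; Bogdanov and Prakriya 2021). In our terms, direct sum testing treats an MDP with one state and a uniformly random demonstrator. A tester becomes distribution-free when combined with a local corrector (Halevy and Kushilevitz 2007). For one state and two actions, Amireddy et al. (2024) give a corrector with $\tilde O(\log H)$ queries. These methods rely on changing coordinates independently. Agreement tests on more general set systems rely on expansion (Dikstein and Dinur 2019). We assume neither property. Table 1 summarizes the comparison.

Table 1: Comparison with direct sum testing

| | DIRECT SUM TESTS | THIS PAPER |
|---|---|---|
| DOMAIN | Product set | Trajectories of any MDP |
| DISTRIBUTION | Uniform | Arbitrary and unknown |
| SCORES | $O(1/\epsilon)$ | $\epsilon^{-1}\mathrm{polylog}(H\lvert S\rvert/\epsilon)$ |

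Our proof borrows three ideas. Lemma 1 uses entropy increments to couple random walks, as in Benjamini et al. (2015). Lemma 3 uses the dyadic chaining of the Rademacher–Menshov inequality. The recovery of the reward by medians follows the majority argument of Blum, Luby, and Rubinfeld.

## Method

Consider an MDP with finite state set $S$, finite action set $A$ and horizon $H$. States and transitions $(s,a,s')$ carry their time index. A *trajectory* $p$ is a sequence of $H$ consecutive possible transitions. We write $p_t$ for its state at time $t$ and $p_I$ for its segment on a time interval $I$.

A *judge* is any real function $v$ on trajectories. A *reward* $r$ is a real function on transitions, and $r(p)$ is its sum along $p$. This includes discounted rewards that are linear in any set of features. Let $\mu$ be the distribution of demonstrations.

- The judge is *$\delta$-Markov* if some reward satisfies $|v(p)-r(p)|\le\delta$ for all $p$.
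- The judge is *$(\epsilon,\kappa)$-far* if every reward satisfies $\Pr_{p\sim\mu}[\,|v(p)-r(p)|>\kappa\,]\ge\epsilon$.

The noiseless case is $\delta=\kappa=0$.

By adding dummy steps, we assume that $H=2^J$ with $J\ge1$, and that there is a single state at each of the times $0$ and $H$. This changes $H$ by a constant factor, and rewards on dummy steps can be absorbed into the first and last real transitions. Let $N=\max(2,|S|)$. A *dyadic interval of level $k$* is an interval $[i2^k,(i+1)2^k]\subseteq[0,H]$.

### Recombining Demonstrations

We first draw a random partition of time. Start with $[0,H]$. Keep the current interval as a *leaf* with probability $1/(2J)$, and otherwise halve it and recurse independently on both halves. Intervals of length one are always kept. Every dyadic interval satisfies
$$\Pr[I\text{ is a leaf}]\ \ge\ \Big(1-\frac1{2J}\Big)^J\frac1{2J}\ \ge\ \frac1{4J}.\tag{1}$$
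The endpoints of leaves are *cuts*. A dyadic interval is *whole* if both its ends are cuts. A dyadic interval that has a cut in its interior is whole, and so is the parent of a whole interval.

Now fill the leaves from left to right. On arriving at a leaf $I=[a,c]$ in state $x$, draw a fresh $p\sim\mu$ conditioned on $p_a=x$, and append $p_I$. The resulting trajectory $Y$, together with its cuts, is a *collage*. Let $\nu$ be its law.

Given the partition, the segment on each leaf $I$ has the law of $p_I$. The probability of $Y$ is the product of the $\mu$-probabilities of its leaf segments, divided by the product of the $\mu$-probabilities of its states at interior cuts. The construction is therefore symmetric under time reversal.

A collage is also Markov at its cuts. Given a cut in state $x$, the past and future are independent, with laws that we call $\mathrm{Pre}_x$ and $\mathrm{Suf}_x$. Given a leaf with segment $\sigma$ from $x$ to $y$, the collage has law $\mathrm{Pre}_x\cdot\sigma\cdot\mathrm{Suf}_y$. We omit subscripts that are determined by an adjacent segment.

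### A Test with Four Scores

Let $B=[d,e]$ be dyadic, and let $x$ be a state at a time in $(d,e]$. Under $\mathrm{Suf}_x$, the time $e$ is always a cut. Let $q_x^B$ be the law of the state there, and let $d_B(x,y)$ be the total variation distance between $q^B_x$ and $q^B_y$. Fix $\theta=1/(320J)$.

A *right site* of a collage $Y$ is an interval $[b,c]$, with $b>0$, that is a half of a whole interval. Its *block* is the smallest dyadic $B=[d,e]$ that has $b$ in its interior and satisfies
$$d_B(Y_b,Y_c)\le\theta .$$
The block exists because $[0,H]$ qualifies.

An *edit* at this site is drawn as follows. Let $z=Y_e$.

- With probability $\min\{1,\,q^B_{Y_b}(z)/q^B_{Y_c}(z)\}$, where $0/0=0$, draw a segment on $[b,e]$, with its cuts, from $\mathrm{Suf}_{Y_b}$ conditioned on reaching $z$. Applying the edit substitutes this segment and makes $b$ a cut.
- Otherwise the edit is *void*.

Left sites and their edits are defined by reversing time. We use two properties of these definitions.

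*Locality.* The sites with block $B$, and the laws of their edits, depend only on the part of the collage in $B$. Applying such an edit changes states and cuts only in the interior of $B$.

*Persistence.* Suppose a left site ends at $b$ and a right site starts at $b'\ge b$. After an edit at either one, the other is still a site, with the same block and the same edit law. Indeed, the right edit changes no state and removes no cut up to time $b'$. The parent of the left site either ends by $b'$ or has the cut $b'$ in its interior, so it remains whole. The other direction is symmetric.

For sets $\Lambda,\Gamma$ of edits that act on disjoint time steps, write $Y^\Lambda$ for $Y$ with $\Lambda$ applied, and let
$$\partial(Y;\Lambda,\Gamma)=v(Y)-v(Y^\Lambda)-v(Y^\Gamma)+v(Y^{\Lambda\cup\Gamma}).$$
The **test with threshold $\tau\ge0$** is:

1) Draw $Y\sim\nu$, and draw $k,k'$ independently and uniformly from $\{1,\dots,J\}$.
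2) Independently for each dyadic interval $B$ of level $k$, do nothing with probability $1/2$. Otherwise pick a uniformly random left site with block $B$, if one exists, and draw an edit there. Let $\Lambda$ be the set of non-void edits.
3) Form $\Gamma$ in the same way from right sites and level $k'$.
4) If $k\le k'$, delete from $\Lambda$ every edit that shares a time step with an edit of $\Gamma$. If $k>k'$, delete from $\Gamma$ instead.
5) Request four scores, and reject if $|\partial(Y;\Lambda,\Gamma)|>\tau$.

The pairs $(Y,Y^{\Lambda\cup\Gamma})$ and $(Y^\Lambda,Y^\Gamma)$ contain the same transitions. A $\delta$-Markov judge therefore always passes when $\tau=4\delta$.

### From Parallel Edits to Every Splice

We first show that a block has few sites, so that each site is picked reasonably often. The reason is that a Markov chain can reveal at most $\ln N$ nats about its state at the end of the block.

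Let $m\ge1$ be an integer to be chosen later, and set
$$g=2\theta^{-2}\ln N,\qquad K=7Jm\lceil 8g\rceil .$$
A collage is *crowded* if some interval is the block of more than $K$ right sites or more than $K$ left sites.

**Lemma 1.** *A collage drawn from $\nu$ is crowded with probability at most $2HJ\,2^{-m}$.*

**Proof:** Fix a dyadic $B=[d,e]$, and condition on the collage up to a cut $a_0\in(d,e]$. For $u\in[a_0,e]$, let $X_u$ be the state at the first cut at or after $u$. By the Markov property, $q^B_{X_u}$ is the conditional law of $Y_e$ given the collage up to that cut. For $u<u'$, Pinsker's inequality gives
$$2E\big[d_B(X_u,X_{u'})^2\big]\le E\big[\mathrm{KL}(q^B_{X_{u'}}\,\|\,q^B_{X_u})\big]=E\big[\mathrm{Ent}(q^B_{X_u})\big]-E\big[\mathrm{Ent}(q^B_{X_{u'}})\big].$$
Over the dyadic intervals of one level, the right side telescopes to at most $\ln N$. Hence, for each level,
$$E\big[\#\{\text{whole }[u,u']\subseteq[a_0,e]:\ d_B(Y_u,Y_{u'})>\theta/2\}\big]\le g.\tag{2}$$

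Consider a whole interval $P=[a,a']\subseteq B$ of level at least one, with $a>d$ and midpoint $h$. Call $P$ a *jump* if $d_B(Y_a,Y_h)>\theta/2$ or $d_B(Y_a,Y_{a'})>\theta/2$. Each jump in $[a_0,e]$ falls into one of three cases:

- $P$ is counted in (2).
- The left half of $P$ is counted in (2).
- $P$ is a leaf and $d_B(Y_a,Y_h)>\theta/2$.

Given a cut at $a$, the next leaf is at most twice as likely to be $P$ as to be the left half of $P$, and $Y_h$ has the same law in both events. So the third case is at most twice as likely as the second. The expected number of jumps of a given level in $[a_0,e]$ is therefore at most $4g$.

A jump ends at a cut and is recognized there. After any jump, Markov's inequality bounds the probability of $\lceil8g\rceil$ further jumps of that level by $1/2$. Thus more than $m\lceil8g\rceil$ such jumps occur with probability at most $2^{-m}$. Take a union bound over $B$ and the level, and suppose that none of these events occurs.

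Now count the right sites $[b,c]$ with a given block. At most $J$ of them start at its midpoint. For each of the others, $b$ is interior to a half $B$ of the block, and $d_B(Y_b,Y_c)>\theta$ by minimality. In each half, at most $J$ such sites have a parent that starts at the left end of $B$. By the triangle inequality, the parent of every remaining site is a jump. The total is at most
$$J+2\big(J+2Jm\lceil8g\rceil\big)\le K.$$
Left sites are handled by time reversal. $\square$

Define $F(Y)=1$ if $Y$ is crowded. Otherwise let $F(Y)$ be the probability that the test rejects, given $Y$. The next lemma isolates a single pair of edits from the many that the test makes.

**Lemma 2.** *Fix a collage $Y$, a left site, and a right site that starts no earlier than the left site ends. Draw independent edits $\xi$ and $\zeta$ at these sites. The probability that both are non-void and $|\partial(Y;\xi,\zeta)|>4\tau$ is at most*
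$$8J^2K^2\;E\big[F(Y)+F(Y^\xi)+F(Y^\zeta)+F(Y^{\xi\zeta})\big],$$
*where a term that involves a void edit counts as zero.*

**Proof:** Let the left and right sites have blocks $B$ and $B'$, of levels $k$ and $k'$. Suppose $k\le k'$; the other case is symmetric. Let $B^+$ be the interval of level $k'$ that contains $B$.

Draw right edits $\Gamma$ as in step 3, in all intervals of level $k'$ except $B'$ and $B^+$. By locality, their law is the same for all four collages in the statement. Draw left edits $\Lambda_1$ for $Y$ and $\Lambda_2$ for $Y^\zeta$ as in step 2, in all intervals of level $k$ except $B$. Applying $\xi$ does not change their laws. Delete from $\Lambda_1$ the edits that overlap $\Gamma\cup\zeta$, and from $\Lambda_2$ those that overlap $\Gamma$. Expanding the definition of $\partial$ gives
$$\begin{aligned}\partial(Y;\xi,\zeta)&=\partial(Y;\xi,\Gamma\cup\zeta)-\partial(Y^\zeta;\xi,\Gamma)\\
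&=\partial(Y;\Lambda_1\cup\xi,\Gamma\cup\zeta)-\partial(Y^\xi;\Lambda_1,\Gamma\cup\zeta)\\
&\qquad-\partial(Y^\zeta;\Lambda_2\cup\xi,\Gamma)+\partial(Y^{\xi\zeta};\Lambda_2,\Gamma).\end{aligned}$$

Consider one of the last four terms, and condition on the edits that define its base collage $Z$. By locality and persistence, the term is an outcome of the test on $Z$, conditioned on the levels $k,k'$ and on prescribed choices in $B$, $B'$ and $B^+$. In $B$ and $B'$ the prescribed choice is either the given site or nothing. If $B^+\ne B'$, the prescribed choice there is no right site.

When $Z$ is not crowded, these conditions have probability at least $1/(8J^2K^2)$. So in every case the term exceeds $\tau$ in absolute value with probability at most $8J^2K^2F(Z)$. A union bound completes the proof. $\square$

The test measures failures on collages, but we need a conclusion about demonstrations, at all of their time steps simultaneously. For a state $x$ and a segment $\sigma$ on a dyadic interval, let
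$$f(x)=E_\nu[F\mid\text{a cut in state }x],\qquad f(\sigma)=E_\nu[F\mid\text{a leaf with segment }\sigma].$$
For a demonstration $p$, let $M(p)$ be the largest of the values $f(p_t)$ and $f(p_I)$, over all times $t$ and dyadic intervals $I$.

**Lemma 3.** $E_{p\sim\mu}[M(p)^2]\le 50J^2\,E_\nu[F]$.

**Proof:** Write $x_\sigma$ for the first state of $\sigma$. Let $G$ be the sum of $f(\sigma)-f(x_\sigma)$ over the leaf segments of $Y$. By the Markov property at cuts, the summands are martingale differences. With $\nu(\sigma)$ the probability that $\sigma$ is a leaf segment,
$$E[G^2]=\sum_\sigma\nu(\sigma)\big(f(\sigma)-f(x_\sigma)\big)^2=\sum_\sigma\nu(\sigma)f(\sigma)\big(f(\sigma)-f(x_\sigma)\big)=E[FG].$$
By Cauchy–Schwarz, this quantity is at most $E[F^2]$, and hence at most $E[F]$. Time reversal gives the same bound with last states in place of first states. Define
$$T(p)=\sum_{I=[a,c]\text{ dyadic}}\Big[\big(f(p_I)-f(p_a)\big)^2+\big(f(p_I)-f(p_c)\big)^2\Big].$$
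The segment on a leaf $I$ has the law of $p_I$, so (1) gives $E_\mu[T]\le8J\,E_\nu[F]$.

Every interval $[0,t]$ is a union of at most $J$ consecutive dyadic intervals, and $f(p_0)=E_\nu[F]$. So each $f(p_t)$ or $f(p_I)$ differs from $E_\nu[F]$ by a signed sum of at most $2J+1$ of the differences in $T(p)$. Therefore
$$M(p)\le E_\nu[F]+\sqrt{(2J+1)\,T(p)}.$$
Squaring and averaging gives $E[M^2]\le\big(2+16J(2J+1)\big)E_\nu[F]\le50J^2E_\nu[F]$. $\square$

Set
$$\lambda=\frac1{10240\,J^4K^2},\qquad \Delta=16J^2\tau,$$
and call a demonstration $p$ *good* if $M(p)\le\lambda$.

**Lemma 4.** *Let $p$ be good, let $0<t<H$, and let $x=p_t$. Let $\mathcal A$ be either $\mathrm{Pre}_x$, or $\mathrm{Pre}\cdot p_I$ for a dyadic $I$ ending at $t$. Let $\mathcal B$ be either $\mathrm{Suf}_x$, or $p_{I'}\cdot\mathrm{Suf}$ for a dyadic $I'$ starting at $t$. If both $I$ and $I'$ are used, assume that they are the two halves of a dyadic interval. Then independent samples $\alpha\sim\mathcal A$, $\alpha'\sim\mathrm{Pre}_x$, $\beta\sim\mathcal B$ and $\beta'\sim\mathrm{Suf}_x$ satisfy*
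$$\Pr\big[\,|v(\alpha\beta)-v(\alpha'\beta)-v(\alpha\beta')+v(\alpha'\beta')|>\Delta\,\big]\le\frac1{40}.$$

**Proof:** We turn $\beta$ into an independent future by a short sequence of edits. Let $c$ be the right end of $I'$, with $c=t$ if $I'$ is not used. List the maximal dyadic subintervals of $[c,H]$ from right to left, followed by $I'$ if it is used. The list has at most $2J$ entries, and each is a right site. Starting from $\beta^0=\beta$, edit at these sites in order to obtain $\beta^1,\beta^2,\dots$. Stop if an edit is void. All laws below are restricted to the event that the sequence has not stopped, so they may have mass less than one.

Condition on $\beta$. We claim that after the edit at a site $[b,b']$, the future agrees with $\beta$ up to $b$, and the law of the remainder is dominated by $\mathrm{Suf}_{\beta_b}$.

By induction, before this edit the part after $b'$ is dominated by $\mathrm{Suf}_{\beta_{b'}}$. For the first site that part is empty. The block $B=[d,e]$ is determined by $\beta$. The mass of the event that the state at $e$ is $z$ and the edit is non-void is at most
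$$\min\{q^B_{\beta_b}(z),\,q^B_{\beta_{b'}}(z)\},$$
and jointly with this event the part after $e$ is dominated by that number times $\mathrm{Suf}_z$. The edit supplies the conditional law of $\mathrm{Suf}_{\beta_b}$ on $[b,e]$, which proves the claim. The mass lost in this step is at most $d_B(\beta_b,\beta_{b'})\le\theta$.

It follows that each $\beta^j$ is dominated by $\mathcal B$ or by $\mathrm{Suf}_x$. The joint law of the first and last futures is dominated by $\mathcal B\otimes\mathrm{Suf}_x$ and has mass at least $1-2J\theta$.

Independently, construct pasts $\alpha^0=\alpha,\alpha^1,\dots$ by left edits. While both $I$ and $I'$ are present and unedited, regard $I\cup I'$ as a single leaf of the collage $\alpha^i\beta^j$. Each such collage is then dominated by $\nu$ conditioned on a cut in state $x$, or on a leaf with segment $p_I$, $p_{I'}$ or $p_{I\cup I'}$. Hence
$$E[F(\alpha^i\beta^j)]\le M(p)\le\lambda.$$

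Take $\alpha'$ and $\beta'$ to be the last members of the two sequences. The expression in the lemma telescopes into at most $4J^2$ terms of the form
$$v(\alpha^i\beta^j)-v(\alpha^{i+1}\beta^j)-v(\alpha^i\beta^{j+1})+v(\alpha^{i+1}\beta^{j+1}).$$
By Lemma 2, each exceeds $4\tau$ in absolute value with probability at most $32J^2K^2\lambda$. Adding the lost mass, the probability in the statement is at most
$$128J^4K^2\lambda+4J\theta=\frac1{80}+\frac1{80}.\qquad\square$$

### Recovering a Reward Function

**Theorem 1.** *There is an absolute constant $C$ with the following property. For any MDP, any $\mu$, any $\tau\ge0$ and any $\epsilon\in(0,1]$, if the judge is $(\epsilon,\,320J^2H\tau)$-far, then the test with threshold $\tau$ rejects with probability at least*
$$\frac{\epsilon}{C\,L^{30}},\qquad\text{where }L=\log_2(HN/\epsilon).$$

**Proof:** We construct one reward that fits every good demonstration. Let $\eta=1/40$.

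*Values of pasts and futures.* For each state $x$ that $\mu$ visits at a time $0<t<H$, choose functions $U_x$ on pasts and $W_x$ on futures that maximize the probability of
$$|v(\alpha\beta)-U_x(\alpha)-W_x(\beta)|\le\Delta,\qquad\alpha\sim\mathrm{Pre}_x,\ \beta\sim\mathrm{Suf}_x.\tag{3}$$
If $x$ lies on a good demonstration, (3) fails with probability at most $\eta$. To see this, apply Lemma 4 with $\mathcal A=\mathrm{Pre}_x$ and $\mathcal B=\mathrm{Suf}_x$, fix the best pair $\alpha',\beta'$, and take $U_x(\alpha)=v(\alpha\beta')$ and $W_x(\beta)=v(\alpha'\beta)-v(\alpha'\beta')$. Set $U=0$ at time $0$ and $W=0$ at time $H$.

*Values of segments.* For a demonstration segment $\sigma$ from $x$ to $y$ on a dyadic interval, define the random variable
$$Z_\sigma=v(\alpha\sigma\beta)-U_x(\alpha)-W_y(\beta),\qquad\alpha\sim\mathrm{Pre}_x,\ \beta\sim\mathrm{Suf}_y,$$
and let $V(\sigma)$ be a median of $Z_\sigma$. Define the reward $r$ to equal $V$ on single transitions that $\mu$ uses, and zero on all others.

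Let $\sigma$ belong to a good demonstration. If $x$ is not at time $0$, draw further samples $\alpha'\sim\mathrm{Pre}_x$ and $\beta'\sim\mathrm{Suf}_x$. Lemma 4 compares $v(\alpha\sigma\beta)-v(\alpha'\sigma\beta)$ with $v(\alpha\beta')-v(\alpha'\beta')$. Two uses of (3) compare the latter with $U_x(\alpha)-U_x(\alpha')$. So resampling $\alpha$ changes $Z_\sigma$ by at most $3\Delta$, except with probability $3\eta$. If $x$ is at time $0$, there is nothing to resample.

The same holds for $\beta$. Two independent copies of $Z_\sigma$ thus differ by more than $6\Delta$ with probability at most $6\eta$. Since $V(\sigma)$ is a median,
$$\Pr\big[\,|Z_\sigma-V(\sigma)|>6\Delta\,\big]\le12\eta.\tag{4}$$

*Additivity.* Split such a segment into halves $\sigma_1$ and $\sigma_2$ that meet in state $z$. Draw $\alpha\sim\mathrm{Pre}_x$, $\alpha'\sim\mathrm{Pre}_z$, $\beta\sim\mathrm{Suf}_y$ and $\beta'\sim\mathrm{Suf}_z$, and use these samples in all three variables. Then
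$$Z_\sigma-Z_{\sigma_1}-Z_{\sigma_2}=v(\alpha\sigma\beta)-v(\alpha\sigma_1\beta')-v(\alpha'\sigma_2\beta)+U_z(\alpha')+W_z(\beta').$$
By Lemma 4 and (3), this is at most $2\Delta$ in absolute value, except with probability $2\eta$. Together with three uses of (4), the total failure probability is $38\eta<1$. We obtain the deterministic inequality
$$|V(\sigma)-V(\sigma_1)-V(\sigma_2)|\le20\Delta.$$
For a complete trajectory, $V(p)=v(p)$. Summing over the $H-1$ dyadic intervals of level at least one shows that every good $p$ satisfies
$$|v(p)-r(p)|\le20H\Delta=320J^2H\tau.$$

*The rejection probability.* Since the judge is far, the demonstrations that are not good have probability at least $\epsilon$. Lemmas 3 and 1 give
$$\epsilon\le\frac{E[M^2]}{\lambda^2}\le\frac{50J^2}{\lambda^2}\Big(\Pr[\text{reject}]+2HJ\,2^{-m}\Big).$$
We have $K=O(J^3m\ln N)$, so $50J^2/\lambda^2=O(J^{10}K^4)=O(L^{26}m^4)$. Take $m=\lceil C'L\rceil$ for a large absolute constant $C'$. The second term on the right then contributes at most $\epsilon/2$, and the theorem follows. $\square$

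### Auditing with Unknown Dynamics

The test refers to the MDP only through $\mu$. It can therefore be built from a sample of unscored demonstrations.

**Theorem 2.** *Let $D=H|S|^2|A|$, $\delta\ge0$ and $\epsilon\in(0,1]$. There is a randomized audit that draws $O\big((D/\epsilon)\log(2/\epsilon)\big)$ unscored demonstrations from an unknown $\mu$, runs in expected time polynomial in $D/\epsilon$, and requests $O(L^{30}/\epsilon)$ scores in one batch.*

- *It always accepts a $\delta$-Markov judge.*
- *It rejects an $(\epsilon,\,1280J^2H\delta)$-far judge with probability at least $2/3$.*

*Every scored trajectory is made of transitions that occur in the demonstrations.*

**Proof:** Let $\hat\mu$ be the empirical distribution of the sample. Run the test for $\hat\mu$ with $\tau=4\delta$ independently $O(L^{30}/\epsilon)$ times, and reject if any run rejects. A $\delta$-Markov judge passes every run.

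Let $\kappa=1280J^2H\delta$. Represent $p$ by its transition counts together with $v(p)$, as a point of $\mathbb R^{D+1}$. Each set $\{p:|v(p)-r(p)|>\kappa\}$ is then a union of two halfspaces, so these sets have VC dimension $O(D)$. For such a class and the stated sample size, with probability at least $0.9$ every set of measure at least $\epsilon$ has empirical measure at least $\epsilon/2$ (Blumer et al. 1989). In that event an $(\epsilon,\kappa)$-far judge is $(\epsilon/2,\kappa)$-far under $\hat\mu$. By Theorem 1, some run then rejects with probability at least $0.9$.

With $n$ demonstrations, the chain of cuts is acyclic and has $O(nH)$ states and leaf segments. Dynamic programming computes every $q^B_x$ and every conditional law needed for an edit, in either direction of time. $\square$

### Limits of Auditing

For uniform distributions on product sets, a constant number of scores suffices when $\epsilon$ is constant. For MDPs, some dependence on the state space is necessary.

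**Theorem 3.** *For every $d\ge2$ there are a deterministic MDP with $2^d$ states and horizon $d$, and a known $\mu$, with the following property. Any adaptive audit that accepts $0$-Markov judges and rejects $(1/4,0)$-far judges, each with probability at least $2/3$, needs at least $(d-1)/3$ scores.*

**Proof:** The states are strings in $\{-1,1\}^d$. An action removes the first symbol and appends a chosen one. With initial state $x$ and actions $y_1,\dots,y_d$, the state at time $t$ is $(x_{t+1},\dots,x_d,y_1,\dots,y_t)$. Let $\mu$ be uniform.

For $1\le t<d$, let $h_t(x,y)=x_ty_{t+1}$. The four trajectories obtained by varying $x_t$ and $y_{t+1}$ form a splice at time $t$. Their alternating sum is zero for any reward and is $4$ for $h_t$. So $r+h_t$ is $(1/4,0)$-far for every reward $r$.

Draw the values of $r$ independently and uniformly from $\{1,\dots,R\}$, and draw $t$ uniformly. Fix the coins of an audit that uses $Q$ scores. Say that a transcript *branches* at $t$ if two of its queries agree on $y_1,\dots,y_t$ and differ at $y_{t+1}$. A transcript branches at no more than $Q-1$ times.

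If a transcript does not branch at $t$, then on its queries $h_t$ is a function of the $t$-th transition. It therefore coincides there with a reward $u$ taking values in $\{-1,0,1\}$. The judge $r+h_t$ produces this transcript exactly when the judge $r+u$ does. There are finitely many such $u$, and for each of them the total variation distance between $r+u$ and $r$ tends to zero as $R\to\infty$. Since the transcript of $r$ is independent of $t$,
$$\Pr[\text{accept }r+h_t]\ge\Pr[\text{accept }r]-\frac{Q-1}{d-1}-o(1).$$
Averaging over the coins gives $(Q-1)/(d-1)\ge1/3$. $\square$

Theorem 2 separates noise $\delta$ from misfit of order $\delta H\log^2H$. With polylogarithmically many scores, this ratio cannot be reduced below $\sqrt H$, up to logarithms.

**Theorem 4.** *There is an absolute constant $C$ such that, for every $H\ge2$, some one-state MDP and known $\mu$ have the following property. Suppose an adaptive audit uses $Q$ scores and never rejects a $\delta$-Markov judge, where $\delta=CQ\sqrt{H\ln H}$. Then it accepts, with probability above $2/3$, some judge whom every reward mispredicts by at least $H-1$ on a quarter of the demonstrations.*

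**Proof:** Take an $H$-partite, $H$-uniform hypergraph with $d$ vertices, $n\ge100d$ edges, and no cycle of length at most $H$. Such hypergraphs exist by the usual deletion argument (Erdős and Hajnal 1966). The vertices of part $t$ are actions at time $t$, so edges are trajectories. Let $\mu$ be uniform on the edges. Give the edges independent uniform signs $s_e$, and define
$$v(p)=\sum_e s_e\max\{|e\cap p|-1,\,0\}.$$
The intersections of the edges with $p$ contain no cycle, so the coefficients in this sum total at most $H-1$. Also, $v(e)=s_e(H-1)$ for each edge $e$.

A reward that errs by less than $H-1$ on $e$ must have sign $s_e$ there. By Sauer's lemma, rewards realize at most $(\mathrm en/d)^d$ patterns of positivity on the edges. Each pattern matches three quarters of the signs with probability at most $\exp(-n/8)$. So with probability at least $0.99$, the judge has the stated misfit.

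Fix the audit's coins. Its answers are integers in $[-H,H]$, so it has at most $(2H+1)^Q$ possible query sequences. For one such sequence, let $\mathcal E$ be the set of edges that meet some query in at least two vertices. Then $|\mathcal E|\le QH$. On each query, the reward
$$r(p)=\sum_{e\in\mathcal E}s_e\,|e\cap p|$$
differs from $v$ by a sum of at most $QH$ independent signs. By Hoeffding's inequality, all these differences, over all sequences, are at most $\delta$ except with probability
$$2Q(2H+1)^Q\exp\big(-\delta^2/(2QH)\big).$$
This is at most $0.01$ for large $C$. Outside that event, the answers are those of a $\delta$-Markov judge, so the audit accepts. Averaging gives a choice of signs with both properties. $\square$

## Discussion and Conclusions

Learning from scored trajectories replaces assumptions about the demonstrator with an assumption about the judge. We have shown that the additivity of the judge can itself be tested without assumptions about the demonstrator. The number of scores is polylogarithmic in the horizon and the number of states, and it does not depend on the number of actions. No mixing, coverage or reset condition is needed.

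The result has limits. The exponent $30$ is not optimized, so the guarantee is asymptotic, and we report no experiments. The audit certifies that some time-indexed reward fits the demonstrations. It does not certify stationarity or a particular feature set. Finally, the best ratio between detectable misfit and tolerated noise lies between $\sqrt H$ and $H$, up to logarithms, and we have not determined it.

## References

Abel, D.; Dabney, W.; Harutyunyan, A.; Ho, M. K.; Littman, M. L.; Precup, D.; and Singh, S. 2021. On the expressivity of Markov reward. In *Advances in Neural Information Processing Systems*.

Amireddy, P.; Behera, A. R.; Paraashar, M.; Srinivasan, S.; and Sudan, M. 2024. Local correction of linear functions over the Boolean cube. In *Symposium on Theory of Computing*.

Benjamini, I.; Duminil-Copin, H.; Kozma, G.; and Yadin, A. 2015. Disorder, entropy and harmonic functions. *Annals of Probability* 43(5).

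Blum, M.; Luby, M.; and Rubinfeld, R. 1993. Self-testing/correcting with applications to numerical problems. *Journal of Computer and System Sciences* 47(3).

Blumer, A.; Ehrenfeucht, A.; Haussler, D.; and Warmuth, M. K. 1989. Learnability and the Vapnik-Chervonenkis dimension. *Journal of the ACM* 36(4).

Bogdanov, A., and Prakriya, G. 2021. Direct sum and partitionability testing over general groups. In *International Colloquium on Automata, Languages, and Programming*.

Bowling, M.; Martin, J. D.; Abel, D.; and Dabney, W. 2023. Settling the reward hypothesis. In *International Conference on Machine Learning*.

Burchfiel, B.; Tomasi, C.; and Parr, R. 2016. Distance minimization for reward learning from scored trajectories. In *AAAI Conference on Artificial Intelligence*.

David, R.; Dinur, I.; Goldenberg, E.; Kindler, G.; and Shinkar, I. 2017. Direct sum testing. *SIAM Journal on Computing* 46(4).

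Dikstein, Y., and Dinur, I. 2019. Agreement testing theorems on layered set systems. In *Symposium on Foundations of Computer Science*.

Dinur, I., and Golubev, K. 2019. Direct sum testing: The general case. In *APPROX/RANDOM*.

Efroni, Y.; Merlis, N.; and Mannor, S. 2021. Reinforcement learning with trajectory feedback. In *AAAI Conference on Artificial Intelligence*.

El Asri, L.; Laroche, R.; and Pietquin, O. 2013. Reward shaping for statistical optimisation of dialogue management. In *Statistical Language and Speech Processing*.

Erdős, P., and Hajnal, A. 1966. On chromatic number of graphs and set-systems. *Acta Mathematica Academiae Scientiarum Hungaricae* 17.

Feige, U.; Feldman, M.; and Talgam-Cohen, I. 2017. Approximate modularity revisited. In *Symposium on Theory of Computing*.

Halevy, S., and Kushilevitz, E. 2007. Distribution-free property-testing. *SIAM Journal on Computing* 37(4).

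Jia, Z.; Rakhlin, A.; and Xie, T. 2025. Do we need to verify step by step? Rethinking process supervision from a theoretical perspective. arXiv:2502.10581.

Kalton, N. J., and Roberts, J. W. 1983. Uniformly exhaustive submeasures and nearly additive set functions. *Transactions of the American Mathematical Society* 278(2).

Kong, W., and Valiant, G. 2018. Estimating learnability in the sublinear data regime. In *Advances in Neural Information Processing Systems*.

Shakerinava, M., and Ravanbakhsh, S. 2022. Utility theory for sequential decision making. In *International Conference on Machine Learning*.
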